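# Manifold Identification at Degenerate Points: Reflection and Momentum Bursts in Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging with momentum (RMDA) is known to identify the structure of its limit point in finitely many iterations when that point is nondegenerate. This paper describes its behavior without nondegeneracy, for the $\ell_1$ regularizer and a possibly nonconvex loss. We prove that the rescaled dual variable converges to a Brownian motion with explicit drift, obliquely reflected in an orthant, and that the averaged iterate converges to the associated pushing process. Consequently, the sparsity pattern is correct with probability tending to one, yet almost surely it is wrong infinitely often. Momentum can destroy this picture. For the schedule $c_t\propto t^{-q}$, the reflected limit always holds when $q<3/4$. With one degenerate coordinate that is uncoupled from the support, it holds if and only if $q<5/6$. In that setting we also find the joint limit law of the size and spacing of the bursts in which the pattern is lost.

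## 1 Introduction

A regularizer is added to a training problem so that the trained model has a desired structure. We consider
$$
\min_{W\in\mathbb R^d}\ F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_{\xi\sim\mathcal D}f_\xi(W),\quad \psi(W):=\lambda\|W\|_1,\quad\lambda>0,
$$
where the structure is the sparsity pattern. Huang and Lee (2022) proposed RMDA for such problems. It combines the regularized dual averaging of Xiao (2010) with the momentum step of Jelassi and Defazio (2020). They showed, under conditions on the schedules, that if its proximal iterates converge to $W^*$ and
$$
-\nabla f(W^*)\in\operatorname{relint}\partial\psi(W^*),\tag{1}
$$
then these iterates eventually stay in the active manifold of $W^*$.

Condition (1) fails when a coordinate is about to enter or leave the model, as at the knots of a regularization path. For example, take $f_\xi(w)=(w-\lambda-\xi)^2/2$ with centered $\xi$. The solution is $w^*=0$, but $-f'(0)=\lambda$ is exactly at the threshold. The gradient estimate still converges, but this says nothing about which side of the threshold it is on. One must instead study its fluctuations, which interact with the corrections made by the algorithm.

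The identification results of Lee and Wright (2012), Duchi and Ruan (2021), and Huang and Lee (2024) all assume nondegeneracy. So do the Gaussian limit theorems of Duchi and Ruan (2021) and Davis et al. (2024). Without it, Fadili et al. (2019) confine the iterates between two strata, and Díaz et al. (2026) treat deterministic primal-dual methods. Neither gives a limit law. Chao and Cheng (2019) derive distributional dynamics for dual averaging on finite horizons as a constant step size tends to zero. Reflected limits for projected stochastic approximation go back to Buche and Kushner (2001), where the reflected process is the primal iterate at the scale of the square root of the step size. Here it is the dual variable at the statistical scale $\sqrt t$, and momentum delays the reflection.

Our main contributions are as follows.

- ***A limit law without nondegeneracy***: We prove a functional limit theorem for RMDA with any number of degenerate coordinates. To our knowledge, it is new even without momentum. The limit differs from that of the empirical risk minimizer.
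- ***The exact failure of identification***: Condition (1) is necessary for finite identification. We give the limiting probability of keeping the correct pattern from time $n$ to time $Kn$, which in the simplest case is an arcsine law.
- ***A sharp momentum threshold***: For one uncoupled degenerate coordinate, the reflected limit breaks down exactly at $q=5/6$. Beyond this value, the averaged iterate loses the rate $n^{-1/2}$.
- ***A universal law for bursts***: In the same setting with $q>1/2$, the pattern is lost in separated bursts. Their limiting size is a multiple of one parameter-free random variable.

## 2 Algorithm

Let $\xi_1,\xi_2,\dots$ be independent samples from $\mathcal D$, generating the filtration $\mathcal F_t$. Put $\beta_t=\sqrt t$ and $\alpha_t=\sum_{k\le t}\eta_k\beta_k$. From a fixed $W^0$, RMDA computes
$$
V^t=\sum_{k\le t}\eta_k\beta_k\nabla f_{\xi_k}(W^{k-1}),\qquad
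\tilde W^t=\operatorname{prox}_{\alpha_t\beta_t^{-1}\psi}\big(W^0-\beta_t^{-1}V^t\big),\qquad
W^t=(1-c_t)W^{t-1}+c_t\tilde W^t .
$$
Throughout, we use the schedules
$$
\eta_t=\eta\,t^{-1/2},\qquad c_t=c\,t^{-q},\qquad \eta>0,\quad c\in(0,1],\quad q\in[0,1).
$$
All gradients then have equal weight, and $c=1$, $q=0$ gives the method of Xiao (2010). A larger $q$ means heavier momentum.

Given a point $W^*$, define the dual variable
$$
Z^t:=\eta_t^{-1}(W^0-W^*)-t\big(\alpha_t^{-1}V^t-\nabla f(W^*)\big).
$$
It records the error of the gradient estimate, and
$$
\tilde W^t=\operatorname{prox}_{t\eta_t\psi}\big(W^*+\eta_tZ^t-t\eta_t\nabla f(W^*)\big).\tag{2}
$$

## 3 Analysis

Let $W^*$ be a stationary point, and set
$$
A:=\{i:W_i^*\ne0\},\qquad D:=\{i:W_i^*=0,\ |\partial_if(W^*)|=\lambda\},\qquad E:=A\cup D .
$$
The active manifold is $\mathcal M=\{W:W_i=0\text{ for }i\notin A\}$, and (1) says that $D=\emptyset$. After flipping signs of coordinates, we may assume $\partial_if(W^*)=-\lambda$ for all $i\in E$. The critical cone is then $\mathcal K=\mathbb R^A\times\mathbb R_+^D$.

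**Assumption 1.**

1. $f$ is $C^3$ near $W^*$, and $H:=\nabla^2f(W^*)_{EE}\succ0$.
2. For $W$ near $W^*$, the noise $e_\xi(W):=\nabla f_\xi(W)-\nabla f(W)$ is centered and uniformly bounded. Moreover, $\mathbb E\|e_\xi(W)-e_\xi(W^*)\|^2\to0$ as $W\to W^*$, and $\Sigma:=\operatorname{Cov}(e_\xi(W^*)_E)\succ0$.
3. The event $\mathcal C:=\{\tilde W^t\to W^*\}$ has positive probability.

As in Huang and Lee (2022), **all theorems are conditional on $\mathcal C$**. We do not need their assumption on $\|W^{t+1}-W^t\|$. The end of Appendix A.2 gives instances satisfying Assumption 1 for every schedule above.

We first define the drift of the limit. Let $\vartheta:=\lim\eta_t/c_t\in[0,\infty]$. In an orthonormal eigenbasis of $H_{AA}$, with eigenvalues $\mu_j$, put
$$
\Gamma_{ij}:=\frac{(\Sigma_{AA})_{ij}}{\mu_i+\mu_j+\frac{\vartheta}{2}(\mu_i-\mu_j)^2},
$$
with the convention $\infty\cdot0=0$. In the original coordinates, define
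$$
b_i:=\frac{W_i^0-W_i^*}{\eta}-\eta\sum_{j,k\in A}\partial_{ijk}f(W^*)\,\Gamma_{jk},\qquad i\in E.
$$
The first term comes from the initial point. The second is the curvature bias familiar from averaged SGD (Dieuleveut et al., 2020; Belomestny et al., 2026), here modified by momentum.

**Definition 1.** Let $B$ be a standard Brownian motion in $\mathbb R^E$, and put $\mathsf w(\tau)=\Sigma^{1/2}B_\tau+b\sqrt\tau$. Let $(\mathsf R,\mathsf L)$ be the continuous pair such that
$$
H\mathsf L=\mathsf w+\mathsf R,\qquad \mathsf R_A=0,\qquad \mathsf R_D\ge0,
$$
where, for each $i\in D$, $\mathsf L_i$ is nondecreasing, starts at $0$, and increases only when $\mathsf R_i=0$.

Eliminating the coordinates in $A$ gives
$$
\mathsf R_D=J\mathsf w+Q\mathsf L_D,\qquad Q:=H_{DD}-H_{DA}H_{AA}^{-1}H_{AD},\qquad Jw:=H_{DA}H_{AA}^{-1}w_A-w_D .
$$
Thus $\mathsf R_D$ is a reflected Brownian motion in the orthant, of the kind introduced by Harrison and Reiman (1981), with reflection matrix $Q\succ0$. The pair exists and is unique by Lemma 2.

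### 3.1 Theoretical Results

Write $\bar W^n=n^{-1}\sum_{k\le n}W^k$. The symbol $\Rightarrow$ denotes convergence in law, locally uniformly in time for processes. Our first result is the limit law.

**Theorem 1.** *Let Assumption 1 hold and let $q<3/4$. Then*
$$
n^{-1/2}\Big(Z_E^{\lfloor n\tau\rfloor},\ \sum_{k\le n\tau}(W^k-W^*)_E\Big)_{\tau\ge0}\ \Rightarrow\ (-\mathsf R,\mathsf L).
$$
*In particular, $\sqrt n(\bar W^n-W^*)_E\Rightarrow\mathsf L(1)$.*

This determines how identification fails.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold.*

1. *Almost surely, for each $i\in D$, $\tilde W_i^t\neq0$ infinitely often. Hence $\mathcal M$ is identified in finitely many iterations if and only if (1) holds.*
2. *$\mathbb P(\tilde W^n\in\mathcal M\mid\mathcal C)\to1$.*
3. *For every $K>1$,*
$$
\mathbb P\big(\tilde W^t\in\mathcal M\ \ \forall t\in[n,Kn]\ \big|\ \mathcal C\big)\to\mathbb P\big(\mathsf R_i(\tau)>0\ \ \forall i\in D,\ \tau\in[1,K]\big).
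$$
*If $|D|=1$ and $Jb=0$, this limit equals $\frac2\pi\arcsin K^{-1/2}$.*

We next turn to heavier momentum, in the following setting.

**Assumption 2.** $D=\{i\}$ is a single coordinate, and $H_{iA}=0$.

This holds, for instance, at the first knot of the regularization path: $W^*=0$ and $\lambda=\|\nabla f(0)\|_\infty$, with the maximum attained at one coordinate.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *If $q<5/6$, the conclusions of Theorems 1 and 2 hold.*
2. *If $q=5/6$, the process $n^{-1/2}\sum_{k\le n\tau}W_i^k$ does not converge in law to any continuous process.*
3. *If $q>5/6$, the sequence $\sqrt n\,\bar W_i^n$ is not tight.*

The mechanism is overshoot. When $\tilde W^t_i$ turns positive, it is averaged into $W^t_i$, which keeps pushing the dual variable down for about $1/c_t$ steps. The build-up of this push is described by the parameter-free system
$$
d\mathsf z_u=-\mathsf v_u\,du+dB_u,\qquad d\mathsf v_u=\mathsf z_u^+\,du,\qquad \mathsf z_0=\mathsf v_0=0,\tag{3}
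$$
where $B$ is now one-dimensional. We show that $X:=\lim_{u\to\infty}\mathsf v_u$ lies in $(0,\infty)$ almost surely. Put
$$
\sigma^2:=\Sigma_{ii},\qquad \gamma:=\frac{6q-1}{4},\qquad \kappa:=(\eta H_{ii})^{1/4}c^{-3/4}.
$$
For $q>1/2$, fix $r$ with $q<r<\min\{1,\gamma\}$. Call $t$ an *exit* if $\tilde W^t\notin\mathcal M$. Call it a *burst time* if, in addition, $[t-t^r,t)$ contains no exit.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $1/2<q<1$. Almost surely there are infinitely many burst times. If $T_n<T_n'$ are the first two in $[n,\infty)$, then*
$$
\Big(T_n^{-\gamma/2}\sum_{T_n\le t<T_n'}W_i^t,\ \ \frac{T_n'-T_n}{T_n^{\gamma}}\Big)\Rightarrow\Big(\frac{\sigma\kappa X}{H_{ii}},\ \tau^*\Big),\qquad
\tau^*:=\inf\Big\{u\ge0:\ B'_u+\frac{b_i}{\sigma}\chi(u)=\kappa X\Big\}.
$$
*Here $B'$ is a Brownian motion independent of $X$, and*
$$
\chi(u)=\begin{cases}0,&q<5/6,\\ \sqrt{1+u}-1,&q=5/6,\\ \sqrt u,&q>5/6.\end{cases}
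$$
*If $q<5/6$ or $b_i=0$, then $\tau^*$ has the law of $\kappa^2X^2/N^2$, with $N$ standard normal and independent of $X$.*

A burst at time $t$ therefore moves the dual variable by order $t^{\gamma/2}$. This reaches the diffusive scale $\sqrt t$ exactly at $q=5/6$.

## 4 Applications in Sparse Training

### 4.1 Comparison with Empirical Risk Minimization

Under the usual regularity conditions, the rescaled error of the regularized empirical minimizer converges to the minimizer of $\frac12u^\top Hu-\langle\Sigma^{1/2}B_1,u\rangle$ over $\mathcal K$ (Geyer, 1994). That limit imposes complementarity only at time $1$, whereas Definition 1 imposes it along the whole path.

Let $D=\{i\}$, $Jb=0$, and $s^2=J\Sigma J^\top$. In coordinate $i$, the empirical minimizer has limit $sN^+/Q$. For RMDA, Skorokhod's formula and the reflection principle give
$$
\mathsf L_i(1)=Q^{-1}\max_{\tau\le1}\big(-J\mathsf w(\tau)\big)\overset{d}{=}s|N|/Q .
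$$
The limit for RMDA thus has exactly twice the second moment.

### 4.2 Choice of Momentum

Under Assumption 2, consecutive burst times satisfy $T'-T\asymp T^\gamma=o(T)$ in probability when $1/2<q<5/6$. At $q=5/6$, the ratio $T'/T$ has a nondegenerate limit law. For $q>5/6$, we have $\log T'/\log T\to\gamma>1$ in probability.

Heavy momentum can therefore make the pattern look permanently identified although it is not. By Theorem 3, this stability costs the $n^{-1/2}$ rate of the averaged iterate.

## 5 Conclusions

At a degenerate point, the pattern produced by RMDA is governed by a reflected Brownian motion, and sufficiently heavy momentum replaces reflection by overshoot. Our results cover the $\ell_1$ norm, locally bounded noise, and the learning rate $\eta/\sqrt t$. The threshold $5/6$ is proved only under Assumption 2. Without that assumption, the range $3/4\le q<1$ remains open.

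## Appendix A Proofs

We write $\tilde O(\cdot)$ for an almost sure bound up to a random constant and a power of $\log t$. The constant $C$ may change from line to line. We identify $\mathbb R^E$ with a subspace of $\mathbb R^d$, and $\Pi$ is the projection onto $\mathcal K$.

### A.1 Reduction to a Local Model

On $\mathcal C$ we have $W^t\to W^*$, because $\sum c_t=\infty$. The martingale strong law then gives $Z^t/t\to0$. Applying soft thresholding in (2), we obtain, for all large $t$,
$$
\tilde W^t=W^*+\eta_t\Pi Z^t_E.\tag{4}
$$

By cutting off the remainder in the second-order Taylor expansion of $f$, choose $\hat f\in C^3(\mathbb R^d)$ with the following properties. It equals $f$ on a small closed ball $\mathcal B$ around $W^*$, it is quadratic outside a compact set, and $(\nabla^2\hat f)_{EE}\succeq\mu_0I$ everywhere for some $\mu_0>0$. Define
$$
h(x)=\hat f(W^*+x)-f(W^*)-\langle\nabla f(W^*),x\rangle,\qquad x\in\mathbb R^E.
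$$
Fix $t_0$, and let $\zeta_t=(W^{t_0}-W^*)\prod_{t_0<k\le t}(1-c_k)$. This decays faster than any power of $t$.

The *local model* starts from $x_{t_0}=0$ and $Z_{t_0}=Z_E^{t_0}$, and follows
$$
Z_t=Z_{t-1}-\nabla h(x_{t-1})+g_t-e_t,\qquad y_t=\eta_t\Pi Z_t,\qquad x_t=(1-c_t)x_{t-1}+c_ty_t .\tag{5}
$$
Here $e_t$ is the $E$-block of $e_{\xi_t}$ evaluated at the projection of $W^*+x_{t-1}+\zeta_{t-1}$ onto $\mathcal B$. With $\eta_0^{-1}:=0$,
$$
g_t=\Big[(\eta_t^{-1}-\eta_{t-1}^{-1})(W^0-W^*)+\nabla\hat f(W^*+x_{t-1})-\nabla\hat f(W^*+x_{t-1}+\zeta_{t-1})\Big]_E .
$$
Thus $x_t\in\mathcal K$, and the $e_t$ are bounded martingale differences. The $g_t$ are predictable, with $\|g_t\|\le C\eta_t$ for an $\mathcal F_{t_0}$-measurable $C$.

Let $\mathcal C_{t_0}\subset\mathcal C$ be the event that $W^t\in\mathcal B$ and (4) holds for all $t\ge t_0$. On this event, induction gives, for $t>t_0$,
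$$
Z_E^t=Z_t,\qquad \tilde W^t=W^*+y_t,\qquad W^t=W^*+x_t+\zeta_t.
$$
The events $\mathcal C_{t_0}$ increase to $\mathcal C$ up to a null set. It therefore suffices to prove the theorems for the local model under an arbitrary probability $\mathbb P'\ll\mathbb P$, and then take $\mathbb P'=\mathbb P(\cdot\mid\mathcal C_{t_0})$. This also covers the negative statements in Theorem 3, since tightness under $\mathbb P(\cdot\mid\mathcal C)$ passes to $\mathbb P(\cdot\mid\mathcal C_{t_0})$.

### A.2 A Priori Bounds

**Lemma 1.** *For every $q\in[0,1)$, with $\bar q=\max\{q,1/2\}$, almost surely*
$$
\|x_t\|^2=O(t^{-1/2}\log t),\qquad \|\Pi Z_t\|^2=O(t^{\bar q}\log t).
$$

*Proof.* Condition on $\mathcal F_{t_0}$ and take $t$ large. Put $a_t=(1-c_t)/c_t$ and $\rho_t=\min\{c_t,\eta_t\}$. We use the usual dual averaging potential together with a Fenchel gap:
$$
\Phi_t=\frac{\eta_t}2\|\Pi Z_t\|^2,\qquad \Psi_t(x)=\Phi_t+\frac{\|x\|^2}{2\eta_t}-\langle Z_t,x\rangle,\qquad \Psi_t=\Psi_t(x_{t-1}).
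$$
The function $\Psi_t(\cdot)$ is convex, vanishes at $y_t$, and is at least $\|x-y_t\|^2/(2\eta_t)$ on $\mathcal K$. In particular, $\Psi_t(x_t)\le(1-c_t)\Psi_t$.

Let $G=Z_t-Z_{t+1}$. Since $\frac12\|\Pi\cdot\|^2$ has the $1$-Lipschitz gradient $\Pi$, and $\eta_t$ decreases,
$$
\begin{aligned}
\Phi_{t+1}&\le\Phi_t-\langle y_t,G\rangle+\tfrac{\eta_t}2\|G\|^2,\\
\Psi_{t+1}&\le(1-c_t)\Psi_t-\langle y_t-x_t,G\rangle+\tfrac{\eta_t}2\|G\|^2+C\eta_t\|x_t\|^2 .
\end{aligned}
$$
Because $y_t-x_t=a_t(x_t-x_{t-1})$, strong convexity of $h$ gives
$$
\langle2y_t-x_t,\nabla h(x_t)\rangle\ge\mu_0\|x_t\|^2+2a_t\big(h(x_t)-h(x_{t-1})\big).
$$
We also have $\|G\|^2\le C(1+\|x_t\|^2)$ and $a_{t+1}-a_t\to0$. Next, $\|2y_t-x_t\|\le\|x_t\|+C\sqrt{\eta_t\Psi_t}$ and $\eta_t^2\le Cc_t$, so Young's inequality yields
$$
\langle2y_t-x_t,g_{t+1}\rangle\le\tfrac{\mu_0}4\|x_t\|^2+\tfrac{c_t}2\Psi_t+C\eta_t .
$$
Hence $\mathcal E_t:=\Phi_t+\Psi_t+2a_th(x_{t-1})$ satisfies
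$$
\mathcal E_{t+1}\le\mathcal E_t-\tfrac{c_t}2\Psi_t-\tfrac{\mu_0}2\|x_t\|^2+C\eta_t-\langle2y_t-x_t,e_{t+1}\rangle .
$$
Now $\Phi_t\le2\Psi_t+\|x_t\|^2/\eta_t$ and $\|x_{t-1}\|^2\le2\|x_t\|^2+4c_t^2\eta_t\Psi_t$. These give $\rho_t\mathcal E_t\le C(c_t\Psi_t+\|x_t\|^2)$. So, for some $\delta>0$,
$$
\mathcal E_{t+1}\le(1-2\delta\rho_t)\mathcal E_t+C\eta_t-\langle2y_t-x_t,e_{t+1}\rangle,\qquad \|2y_t-x_t\|^2\le C\eta_t\mathcal E_t .
$$

Set $s_t=\varepsilon\rho_t/\eta_t$, which is eventually nonincreasing. For small $\varepsilon$, Hoeffding's lemma gives
$$
\mathbb E\big[e^{s_{t+1}\mathcal E_{t+1}}\mid\mathcal F_t\big]\le\exp\big((1-\delta\rho_t)s_t\mathcal E_t+C\rho_t\big).
$$
By Jensen's inequality, $u_t=\log\mathbb Ee^{s_t\mathcal E_t}$ satisfies $u_{t+1}\le(1-\delta\rho_t)u_t+C\rho_t$. Each $u_t$ is finite because the noise is bounded, so the sequence is bounded. Borel–Cantelli gives $\mathcal E_t=O(\eta_t\rho_t^{-1}\log t)$.

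Finally, $\|\Pi Z_t\|^2\le2\mathcal E_t/\eta_t$ and $\|x_{t-1}\|^2\le4\eta_t\mathcal E_t$. When $c_t\le1/2$, we also have $\|x_{t-1}\|^2\le Cc_t\mathcal E_t$. Thus $\|x_{t-1}\|^2\le C\rho_t\mathcal E_t$, and both claims follow. ∎

In particular, $x_t$, $y_t$ and $Z_t/t$ tend to zero. We will repeatedly use the following form of Donsker's theorem.

**(D)** *Let $T\ge n$ be finite stopping times, and let $N$ be $\mathcal F_T$-measurable with $N\to\infty$ as $n\to\infty$. Under any $\mathbb P'\ll\mathbb P$,*
$$
N^{-1/2}\sum_{T<k\le T+N\tau}e_k\ \Rightarrow\ \Sigma^{1/2}B_\tau,
$$
*asymptotically independently of $\mathcal F_T$. The convergence also holds with $T=t_0$ and $N=n$.*

To see this, replace $e_k$ by the i.i.d. vectors $e_{\xi_k}(W^*)_E$. The error is a martingale with predictable quadratic variation $o(N)$, so it is negligible by Lenglart's inequality. For the i.i.d. sums, use Donsker's theorem and their independence from $\mathcal F_T$. To pass to $\mathbb P'$, approximate its density in $L^1$ by an $\mathcal F_m$-measurable one with $m$ fixed.

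*Instances of Assumption 1.* Take $f$ strongly convex and quadratic, bounded additive noise with positive definite covariance, and $E=\{1,\dots,d\}$. With $\mathcal B=\mathbb R^d$, $t_0=0$ and $W^0-W^*$ fixed, the model (5) does not depend on $\lambda$ or $W_A^*$. RMDA coincides with it on the event that $\sup_t\|Z_t\|/t<2\lambda$ and $\sup_t\|y_t\|<\min_{i\in A}W_i^*$. By Lemma 1, this event has probability close to one when $\lambda$ and $\min_{i\in A}W_i^*$ are large.

### A.3 Proof of Theorem 1

We show that (5) solves a perturbed Skorokhod problem, a method used for queueing networks by Williams (1998). For a càdlàg input $\omega$ with $\omega(0)\ge0$, a *solution* is a càdlàg pair $(R,\ell)$ such that $R=\omega+Q\ell\ge0$, $\ell$ is nondecreasing with $\ell(0)=0$, and $\int\langle R,d\ell\rangle=0$. The following estimates are of the type proved by Tanaka (1979).

**Lemma 2.** *Solutions with inputs $\omega,\omega'$ satisfy*
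$$
\|\ell(t)-\ell(s)\|\le C\sup_{u\in[s,t]}\|\omega(u)-\omega(s)\|,
$$
$$
\|\ell(t)-\ell'(t)\|^2\le C\sup_{u\le t}\|\omega(u)-\omega'(u)\|\,\big(\|\ell(t)\|+\|\ell'(t)\|\big).
$$
*A continuous input has a unique solution, and this solution is continuous.*

*Proof.* If $\phi$ is càdlàg of bounded variation and $\phi(s)=0$, then
$$
\tfrac12\phi(t)^\top Q\phi(t)\le\int_{(s,t]}\langle Q\phi,d\phi\rangle.
$$
Take $\phi=\ell-\ell(s)$. Then $Q\phi=R-R(s)-(\omega-\omega(s))$ and $\int\langle R-R(s),d\ell\rangle\le0$, which gives the first bound. For the second, take $\phi=\ell-\ell'$ and use $\int\langle R-R',d\ell-d\ell'\rangle\le0$.

Uniqueness and continuity follow from these bounds. For existence, the map $R\mapsto Q^{-1/2}R$ turns the problem into normal reflection in the convex cone $Q^{-1/2}\mathbb R_+^D$. Tanaka (1979) proved that normal reflection in a convex domain has a solution for every continuous input starting in its closure. ∎

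With sums over $t_0<k\le t$, define
$$
S_t=\sum x_{k-1},\qquad \ell_t=\sum y_{k,D},\qquad p_t=\ell_t-S_{t,D}=\sum\frac{(x_k-x_{k-1})_D}{c_k},
$$
$$
w_t=Z_{t_0}+\sum\big(g_k-e_k-\nabla h(x_{k-1})+Hx_{k-1}\big),\qquad R_t=\Pi Z_t-Z_t .
$$
The quantity $p_t$ is the difference caused by the momentum delay. We have $Z_t=w_t-HS_t$ and $R_{t,A}=0$. Eliminating the $A$-block yields
$$
R_{t,D}=\omega_t+Q\ell_t,\qquad \omega_t:=J(w_t-\Pi Z_t)-Qp_t .\tag{6}
$$
Moreover, $R_{t,D}\ge0$, and $y_{t,i}>0$ implies $R_{t,i}=0$. Viewed as step functions that are constant before $t_0$, $(R_D,\ell)$ is therefore the solution for the input $\omega$.

Summation by parts shows that
$$
x_{t,D}=\tilde O(t^{-a})\quad\text{implies}\quad p_t=\tilde O(1+t^{q-a}).\tag{7}
$$
Lemma 1 allows $a=1/4$. It also gives $w_t=\tilde O(\sqrt t)$, by Azuma's inequality and $\|\nabla h(x)-Hx\|\le C\|x\|^2$. Since $x_{k,D}\ge0$, Lemma 2 now yields
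$$
\sum_{k\le t}\|x_{k,D}\|=\tilde O\big(t^{1/2}+t^{q-1/4}\big).\tag{8}
$$

**Lemma 3.** *If $q<3/4$ or $H_{AD}=0$, then almost surely $w_t=b\sqrt t-\sum_{k\le t} e_k+o(\sqrt t)$.*

*Proof.* We have $\sum g_k=\eta_t^{-1}(W^0-W^*)_E+O(1)$. By Taylor's theorem, it suffices to show
$$
t^{-1/2}\sum_{k\le t}x_kx_k^\top\to2\eta\Gamma,
$$
where $\Gamma$ is padded with zeros. Entries involving $D$ are negligible: Lemma 1 and (8) give
$$
\sum_{k\le t}\|x_k\|\|x_{k,D}\|=\tilde O(t^{1/4}+t^{q-1/2})=o(\sqrt t).
$$

For the $A$-block, work in the eigenbasis of $H_{AA}$ and denote coordinates by superscripts. Then
$$
Z^j_{t}=Z^j_{t-1}-\mu_jx^j_{t-1}-e^j_t+\hat g^j_t,\qquad \Delta_t^j:=x_t^j-x_{t-1}^j=c_t(\eta_tZ_t^j-x_{t-1}^j).
$$
Here $\hat g_t\to0$, and under either hypothesis $\sum_{k\le t}\|\hat g_k\|=\tilde O(\sqrt t)$. By Lemma 1, $x_t^j=\tilde O(t^{-1/4})$ and $Z_t^j=\tilde O(t^{\bar q/2})$.

We also have $\Delta^j_t/c_t=y_t^j-x_{t-1}^j\to0$, and
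$$
\Delta_t^j/c_t=(1-c_{t-1})\Delta^j_{t-1}/c_{t-1}+(y^j_t-y^j_{t-1}),\qquad y^j_t-y^j_{t-1}=O(\eta_t).
$$
Since $q<1$, this recursion gives $\Delta^j_t=O(\eta_t)$. Consequently, replacing $x_{t-1}$ by $x_t$ changes $x^iZ^j$ and $x^ix^j/\eta_t$ by $o(1)$.

Write $u_t\simeq u'_t$ if $\sum_{k\le t}(u_k-u'_k)=o(t)$ almost surely. Martingale differences of size $\tilde O(t^a)$ with $a<1/2$ are $\simeq0$. We sum three increment identities.

*First*, sum the increments of $Z_t^iZ_t^j$. The total is $\tilde O(t^{\bar q})$, and the $\hat g$ terms contribute $\tilde O(t^{(1+\bar q)/2})$. Hence
$$
\mu_ix_t^iZ_t^j+\mu_jx_t^jZ_t^i\simeq(\Sigma_{AA})_{ij}.\tag{9}
$$

*Second*, sum the increments of $x_t^ix_t^j$ with weights $(c_t\eta_t)^{-1}$. By summation by parts, the total is $\tilde O(t^q)$. Since $\Delta_t^i\Delta_t^j/(c_t\eta_t)\to0$, we get
$$
x_t^iZ_t^j+x_t^jZ_t^i\simeq2x_t^ix_t^j/\eta_t.\tag{10}
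$$

*Third*, the increment of $x_t^iZ_t^j-x_t^jZ_t^i$ equals
$$
-c_t(x_{t-1}^iZ_t^j-x_{t-1}^jZ_t^i)+(\mu_i-\mu_j)x_{t-1}^ix_{t-1}^j+x_{t-1}^i(\hat g_t^j-e_t^j)-x_{t-1}^j(\hat g_t^i-e_t^i).
$$
Sum it with weights $1/\bar\rho_t$, where $\bar\rho_t=\max\{c_t,\eta_t\}$. The total is $\tilde O(t^{1/4+\bar q/2})$, and the last two terms contribute $\tilde O(t^{3/4})$. Hence
$$
\frac{c_t}{\bar\rho_t}\big(x_t^iZ_t^j-x_t^jZ_t^i\big)\simeq\frac{(\mu_i-\mu_j)\,x_t^ix_t^j}{\bar\rho_t}.\tag{11}
$$

If $\mu_i=\mu_j$, then (9) and (10) already give $x_t^ix_t^j/\eta_t\simeq\Gamma_{ij}$. Suppose $\mu_i\ne\mu_j$.

- For $q\le1/2$, (11) says $x_t^iZ_t^j-x_t^jZ_t^i\simeq\vartheta(\mu_i-\mu_j)x_t^ix_t^j/\eta_t$. (When $q<1/2$, the right side of (11) tends to zero.) Combining this with (9) and (10) gives $x_t^ix_t^j/\eta_t\simeq\Gamma_{ij}$.
- For $q>1/2$, the left side of (11) is $\tilde O(t^{1/4-q/2})\to0$. So $x_t^ix_t^j/\eta_t\simeq0=\Gamma_{ij}$.

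Summation by parts with $\sum_{k\le t}\eta_k\sim2\eta\sqrt t$ completes the proof. ∎

*Proof of Theorem 1.* Lemma 3 and (D) give $n^{-1/2}w_{\lfloor n\tau\rfloor}\Rightarrow\mathsf w$. Lemma 1 gives $\Pi Z_t=o(\sqrt t)$. For $q<3/4$, (7) gives
$$
p_t=o(\sqrt t).\tag{12}
$$
Thus $n^{-1/2}\omega_{\lfloor n\tau\rfloor}\Rightarrow J\mathsf w$. By Lemma 2, the solution map is continuous at continuous inputs. Applying it to (6), we obtain, jointly with the convergence of $w$,
$$
n^{-1/2}(R,\ell)_{\lfloor n\tau\rfloor}\Rightarrow(\mathsf R,\mathsf L_D).\tag{13}
$$
The theorem follows from $Z_t=\Pi Z_t-R_t$ and $HS_t=w_t-Z_t$. ∎

### A.4 Proof of Theorem 2

We use only (13). If $D=\emptyset$, (4) gives finite identification, so assume $D\ne\emptyset$. By uniqueness, $(\mathsf R,\mathsf L)$ is adapted to $B$ and has Brownian scaling. Also, $J\Sigma J^\top\succ0$.

*Part 1.* Fix $i\in D$, and consider the input $\omega(\tau)=-\tau\mathbf e_i$. If its solution had $\ell_i(1)=0$, then
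$$
\tfrac12\ell(1)^\top Q\ell(1)=\int_0^1\langle R-\omega,d\ell\rangle=\int_0^1\tau\,d\ell_i=0.
$$
This would give $R=\omega$ on $[0,1]$, contradicting $R\ge0$. So $\ell_i(1)>0$.

The law of $J\mathsf w$ has full support among continuous paths starting at zero. By continuity of the solution map, $\mathbb P(\mathsf L_i(1)>0)>0$. By scaling and monotonicity, this is also the probability that $\mathsf L_i(\tau)>0$ for all $\tau>0$. Blumenthal's zero-one law shows that it equals one.

If $y_{t,i}=0$ eventually, then $\ell_{n,i}/\sqrt n\to0$. By (13), this event has probability at most $\mathbb P(\mathsf L_i(1)\le\varepsilon)$ for every $\varepsilon>0$. It is therefore null.

*Part 2.* Each $\mathsf R_i$, $i\in D$, is a continuous semimartingale whose quadratic variation is a positive multiple of time. By the occupation formula, its zero set is Lebesgue-null. Scaling gives $\mathsf R_i(1)>0$ almost surely. Since $R_{n,i}>0$ implies $y_{n,i}=0$, the claim follows from (13).

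*Part 3.* By the portmanteau theorem, the lower limit is at least the stated probability. The upper limit is at most $\mathbb P(\mathsf L_D(K)=\mathsf L_D(1))$. On this last event,
$$
\min_{[1,K]}\mathsf R_i=\mathsf R_i(1)+\min_{\tau\in[1,K]}\big(J\mathsf w(\tau)-J\mathsf w(1)\big)_i .
$$
The second term is independent of the first, and its law has no atoms by the Cameron–Martin theorem. Hence the left side is almost surely positive on this event, and the two bounds agree.

If $|D|=1$ and $Jb=0$, then $\mathsf R_D$ is distributed as a multiple of the modulus of a Brownian motion. Lévy's arcsine law for the last zero gives the formula. ∎

### A.5 Proof of Theorem 3

From now on, Assumption 2 holds and $q>1/2$. Write
$$
z_t=Z_{t,i},\qquad v_t=H_{ii}x_{t,i}\ge0,\qquad \theta_t=(H_{ii}c_t\eta_t)^{-1/2},
$$
and let $w_t,e_t$ denote their $i$-th coordinates. Exits are the times with $z_t>0$, and
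$$
z_t=z_{t-1}-v_{t-1}+w_t-w_{t-1},\qquad v_t=(1-c_t)v_{t-1}+\theta_t^{-2}z_t^+ .\tag{14}
$$
We have
$$
w_t-w_{t-1}=-e_t+O(t^{-1/2}\log t),\qquad c_t\theta_t\to0,\qquad \theta_t^{-1/2}/c_t=\kappa t^{\gamma/2}.
$$
Azuma's inequality and a union bound show that almost surely, for all large $t$,
$$
|w_k-w_s|\le(\log t)^2\sqrt{k-s}\qquad\text{whenever } t/4\le s\le k\le2t .\tag{15}
$$

There are almost surely infinitely many exits. Otherwise $\sum v_t<\infty$, and Lemma 3 gives $z_t=-\sum_{k\le t}e_k+O(\sqrt t)$. The martingale law of the iterated logarithm would then make $z_t$ positive infinitely often.

The next two lemmas bound the overshoot from above and below.

**Lemma 4.** $v_t=\tilde O(\theta_t^{-1/2})$.

*Proof.* Fix a large $t$, and put $\theta=\theta_t$ and $m=(\log t)^2$. Call $s\in[t/2,t]$ *low* if $v_s\le m\theta^{-1/2}$.

Let $s$ be low. Since $v\ge0$, (14) and (15) give $z_k\ge z_s-m\sqrt\theta$ for $s-\theta\le k\le s$. As $c_t\theta\to0$, the second recursion in (14) gives $v_s\ge(C\theta)^{-1}(z_s-m\sqrt\theta)$. Hence $z_s\le Cm\sqrt\theta$.

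Now let $s$ be the last low time. For $1\le j\le t-s$,
$$
z_{s+j}\le Cm\sqrt\theta+m\sqrt j-(j-1)m\theta^{-1/2}.
$$
The right side is negative for $j\ge C'\theta$, with $C'$ a large constant, and is $O(m\sqrt\theta)$ before that. Thus $\sum_jz_{s+j}^+\le Cm\theta^{3/2}$, and (14) gives $v_t\le Cm\theta^{-1/2}$.

It remains to see that a low time exists. Suppose not. Lemma 1 and (15) then give
$$
z_k\le Cm\sqrt t-(k-t/2-1)m\theta^{-1/2}\qquad\text{for } k\in[t/2,t].
$$
Since $\theta=o(t)$, this is negative on $[3t/4,t]$. So $v$ decays there by a factor $\exp(-c_tt/5)$ or smaller, which makes $t$ low. This is a contradiction. ∎

**Lemma 5.** *Let $T$ be the first exit in $[n,\infty)$. Then*
$$
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\ \mathbb P'\Big(\sum_{T\le k\le T+2/c_T}v_k\ge\varepsilon T^{\gamma/2}\Big)=1 .
$$
*Moreover, with probability tending to one there is no exit in $[T+3/c_T,\,T+3T^r]$.*

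*Proof.* Put $\theta=\theta_T$. Suppose $v_s<\varepsilon\theta^{-1/2}$ throughout $[T,T+\theta]$. Then $z_{T+j}\ge w_{T+j}-w_T-\varepsilon\sqrt\theta$ for $j\le\theta$, and so
$$
\varepsilon\theta^{-1/2}>v_{T+\lfloor\theta\rfloor}\ge\tfrac12\theta^{-2}\sum_{1\le j\le\theta}\big(w_{T+j}-w_T-\varepsilon\sqrt\theta\big)^+ .
$$
By (D), the upper limit of the probability of this event is at most
$$
\mathbb P\Big(\int_0^1(\sigma B_u-\varepsilon)^+du\le2\varepsilon\Big),
$$
which tends to zero with $\varepsilon$.

Otherwise $v_s\ge\varepsilon\theta^{-1/2}$ for some $s\in[T,T+\theta]$. Then $v_k\ge v_s/4$ for $s\le k\le s+1/c_T$. This proves the first claim.

On the event in that claim, Lemma 1 and (15) give
$$
z_{T+j}\le\tilde O(T^{q/2}+T^{r/2})-\varepsilon T^{\gamma/2}\qquad\text{for } 3/c_T\le j\le3T^r.
$$
The right side is negative for large $T$, because $q<r<\gamma$. ∎

*Proof of Theorem 3.* For $q<3/4$, apply Theorems 1 and 2. For $3/4\le q<5/6$, Lemma 4 and (7) give $p_t=\tilde O(t^{\gamma/2})$ with $\gamma<1$. So (12) holds. Lemma 3 applies because $H_{AD}=0$, and the proofs of Theorems 1 and 2 go through unchanged.

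Let $q\ge5/6$, and put $Y_t=\sum_{k<t}v_k$, so that $z_t=w_t-Y_t$. Suppose that $Y_n/\sqrt n$ is tight. If $[n,Kn]$ contains no exit, then $Y_{Kn}=Y_{2n}+o(1)$, and therefore
$$
\max_{2n\le t\le Kn}w_t\le Y_{2n}+o(1).
$$
By Lemma 3, (D), and $\sup_{\tau\ge2}\mathsf w_i(\tau)=\infty$, we can fix an integer $K$ for which this has probability at most $1/2$ for all large $n$.

Lemma 5 then gives $\varepsilon>0$ with the following property. For all large $n$, with probability at least $1/4$, $Y$ increases by at least $\varepsilon n^{\gamma/2}$ over an interval of length $O(n^q)=o(n)$ inside $[n,2Kn]$. If $q>5/6$, then $\gamma>1$, and this contradicts tightness. If $q=5/6$, then $\gamma=1$, and this excludes a continuous limit. ∎

### A.6 Proof of Theorem 4

*Step 1: burst times exist.* On the event in the last claim of Lemma 5, let $t$ be the first exit after $T+3/c_T$. Then $t>T+3T^r$, so $t-t^r\ge T+T^r>T+3/c_T$ for large $T$. Hence $t$ is a burst time. The probability of a burst time in $[n,\infty)$ is thus nonincreasing in $n$ and tends to one, so it equals one.

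*Step 2: the limit system.* The coefficients of (3) are Lipschitz, so it has a unique solution, and $\mathsf v$ is nondecreasing. We have $\mathsf v_1>0$ almost surely, since otherwise $B=\mathsf z\le0$ on $[0,1]$. Therefore $\mathsf z_u\le B_u-(u-1)\mathsf v_1\to-\infty$. It follows that $\mathsf v$ is eventually constant, that $0<X<\infty$, and that $\mathsf z_u/u\to-X$.

*Step 3: the start of a burst.* Let $T=T_n$ and $\theta=\theta_T$. There is no exit in $[T-T^r,T)$ and $r>q$, so $v_{T-1}$ is smaller than any power of $T$. Hence $z_T=O(1)$ and $v_T=O(\theta^{-2})$.

By (14), the pair
$$
\Big(\frac{z_{T+\lfloor u\theta\rfloor}}{\sigma\sqrt\theta},\ \frac{\sqrt\theta\,v_{T+\lfloor u\theta\rfloor}}{\sigma}\Big)_{u\ge0}
$$
is an Euler scheme for (3) with step $1/\theta$. Its starting point tends to zero, as does its extra friction coefficient, which is of order $c_T\theta$. By (D), its input converges to a Brownian motion. Gronwall's inequality shows that the pair converges in law to $(\mathsf z,\mathsf v)$.

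*Step 4: the end of the burst.* Let $U=T+\lfloor K\theta\rfloor$. By Steps 2 and 3, taking $\varepsilon$ small, then $K$ large, then $n$ large, the event
$$
z_U<-\sigma\varepsilon K\sqrt\theta,\qquad v_U>\sigma\varepsilon\theta^{-1/2}
$$
has probability arbitrarily close to one. On this event, $v_{U+j}\ge v_U/4$ for $j\le1/c_T$. The drift of $w$ is $o(\theta^{-1/2})$ per step, so for these $j$,
$$
z_{U+j}\le-\sigma\varepsilon K\sqrt\theta-\tfrac15\sigma\varepsilon j\theta^{-1/2}-\sum_{U<k\le U+j}e_k .
$$
Apply the maximal inequality to Hoeffding's exponential supermartingale. Under $\mathbb P$, the right side is ever positive with probability at most $\exp(-\varepsilon^2K/C)$. By absolute continuity, this probability is also small under $\mathbb P'$ when $K$ is large.

For $1/c_T\le j\le3T^r$, the accumulated sum of $v$ is at least a constant times $\varepsilon T^{\gamma/2}$. By (15), this dominates the fluctuation $\tilde O(T^{r/2})$ of $w$. So there is no exit in $[U,T+3T^r]$, with probability tending to one as $n\to\infty$ and then $K\to\infty$.

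On that event, the argument of Step 1 shows that the first exit after $U$ is a burst time. No time in $(T,U]$ is a burst time, because $U-T=o(T^r)$. So this first exit is $T_n'$.

*Step 5: the size of the burst.* Let $U'=T+\lfloor T^r\rfloor$. On the event of Step 4, $v$ decays freely from $U$ until $T_n'$. Since $c_TT^r\to\infty$ and $T^r=o(T)$,
$$
\sum_{U\le k<U'}v_k=(1+o(1))\frac{v_U}{c_T},\qquad \sum_{U'\le k<T_n'}v_k=o(1).
$$
For fixed $K$, the sum over $[T,U)$ is $O_{\mathbb P'}(\sqrt\theta)$, which is negligible compared with $T^{\gamma/2}$. Letting $n\to\infty$ and then $K\to\infty$, we obtain
$$
T^{-\gamma/2}\sum_{T\le k<U'}v_k\Rightarrow\sigma\kappa X.
$$
By (15), $z_{U'}=-\sum_{T\le k<U'}v_k+o(T^{\gamma/2})$.

*Step 6: the time to the next burst.* For $U'\le t\le T_n'$, we have $z_t=z_{U'}+w_t-w_{U'}+o(1)$. By (D),
$$
T^{-\gamma/2}\big(w_{U'+\lfloor uT^\gamma\rfloor}-w_{U'}\big)\Rightarrow\sigma B'_u+b_i\chi(u),
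$$
asymptotically independently of $\mathcal F_{U'}$. Indeed, for $\gamma<1$ the drift over this interval is $\tilde O(T^{\gamma-1/2})=o(T^{\gamma/2})$. For $\gamma\ge1$ it is given by Lemma 3.

The limit process reaches the level $\sigma\kappa X$ at the time $\tau^*>0$, which is finite by the law of the iterated logarithm. It exceeds that level immediately afterwards, by the strong Markov property. The first passage time is therefore almost surely a continuous functional of the path and the level. Since $U'-T=o(T^\gamma)$, the joint convergence follows.

Finally, a driftless Brownian motion first reaches a level $a>0$ at a time distributed as $a^2/N^2$. This gives the last assertion. ∎
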